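# How Many Equilibria Does Equilibrium Transfer Compute Under Uniform Exploration?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium transfer keeps the stored equilibrium of a state until some agent can gain more than $\tau$ by deviating. We bound the number of solver calls that it makes at a state with $n$ agents, $m$ actions each, and $N=m^n$ joint actions, assuming uniform exploration and bounded update targets. The upper bounds hold for every equilibrium solver and do not require convergence. With the averaging learning rate, in any general-sum Markov game, a state with $d$ successors needs $d^2\,\mathrm{poly}(\log (Nd),1/\tau)+O(\tau^{-1}\log T)$ expected calls in $T$ visits, although all $N$ entries may move by a constant. With a constant learning rate and targets drawn from fixed distributions, the long-run number of calls per $N$ visits is $O(n\tau^{-3}\log^2N)$. For two agents and $m$ large in terms of $\tau$, this is tight in both $m$ and $\tau$, in the worst case over games, learning rates, and solvers. Further examples show that a polynomial dependence on $d$ is necessary and that greedy sampling can cause $\Omega(m^2)$ calls.**

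***Index Terms*—Equilibrium transfer, Markov games, multiagent reinforcement learning (MARL), Nash equilibrium, noise stability.**

## I. Introduction

Equilibrium-based MARL algorithms [2]–[4] solve a one-shot game whenever a state is visited. For Nash equilibria, this step is PPAD-hard even with two agents [5]. Hu, Gao, and An [1] proposed *equilibrium transfer*, which reuses the last equilibrium of a state while its transfer loss is at most $\tau$. Their starting point was that a visit changes only one entry of the game. They studied the effect of such changes experimentally, regarding a formal analysis as intractable.

This leaves a basic question: *how many equilibria does the method compute?* An elementary estimate, given in Section II, is $O(nm/\tau)$ calls per sweep of $N$ uniformly random updates. The factor $m$ looks unavoidable. A pure equilibrium can be destroyed through any of its $n(m-1)$ unilateral deviations, and a solver may return the most fragile equilibrium available.

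We show that, under uniform exploration and the conditions below, this factor can be replaced by a power of $\log m$. If many deviations are about to become profitable, then one of them is very likely to be profitable already. This holds with such high probability that it applies to all equilibria of the current game at once.

Our first result concerns the algorithm of [1] with the averaging learning rate, in an arbitrary Markov game. At a state with few successors, the expected number of calls over $T$ visits is polylogarithmic in the size of the game and logarithmic in $T$ (Theorem 1). The continuation values may jump, cycle, and depend on earlier samples. If they are refreshed only occasionally, the number of successors does not matter (Corollary 1).

Our second result concerns constant learning rates and fixed target distributions. For two agents and large $m$, the worst-case long-run number of calls per sweep is $\Theta(\tau^{-3}\log^2m)$ (Theorems 2 and 3).

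Section II gives the model. Sections III and IV present upper and lower bounds. Section V discusses related work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Equilibrium Transfer at One State

### A. Preliminaries

Fix a state $s$ of a finite Markov game with discount rate $\gamma$. At $s$, each of $n\ge2$ agents has $m\ge2$ actions. Other states may have other action sets, and rewards may be random. Let $d$ be the number of states, including terminal ones, that can follow $s$ in one step. A *sweep* consists of $N=m^n$ visits. Throughout, $0<\tau\le1/8$.

Let $Q_t=(Q_{t,1},\dots,Q_{t,n})$ be the table of $s$ at the start of its $t$-th visit, with $Q_1=0$. We view $Q_{t,i}$ as a matrix whose rows $b$ are the actions of agent $i$ and whose columns $c$ are the joint actions of the others. For a distribution $y$ on columns, the *value* of row $b$ is $\sum_c y_cQ_{t,i}(b,c)$. Let $M_{t,i}(y)$ be the largest row value.

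*Definition 1 (Transfer Loss [1]):* The loss of a mixed strategy profile $p$ at visit $t$ is
$$L_t(p)=\max_i\big(M_{t,i}(p_{-i})-Q_{t,i}(p)\big),$$
where $Q_{t,i}(p)$ is the expected payoff of agent $i$.

### B. The Learning Process

Algorithm 1 is [1, Algorithm 2] as seen from $s$. A *solver* returns a Nash equilibrium of the current table. It may be randomized and may use the whole history, but it cannot see future samples.

**Algorithm 1: The $t$-th visit to $s$**

1. If $t=1$ or the stored profile $p$ has $L_t(p)>\tau$, call the solver and store its output.
2. Draw a joint action $a$, and observe the rewards $r_i$ and the next state $s'$.
3. For each agent, set $Q_i(a)\leftarrow(1-\alpha)Q_i(a)+\alpha\,(r_i+\gamma V_i(s'))$.

Here $V_i(s')$ is the payoff of the profile stored at $s'$ in the current table of $s'$. It is zero at terminal and unvisited states. We call $r_i+\gamma V_i(s')$ the *target*. The *averaging rate* uses $\alpha=1/j$ for the $j$-th update of an entry.

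Let $C_T$ count the solver calls in the first $T$ visits, appending fictitious visits if necessary. Let $\mathcal F_t$ be the history up to the end of step 1 of visit $t$. It determines all the values $V_i(s')$ that this visit might use.

*Assumption 1:* The joint action is uniform and independent of $\mathcal F_t$, and all targets lie in $[-1,1]$.

The first condition is exploration factor one in [1]. The second holds if $|r_i|\le1-\gamma$ at all states.

An update of entry $a$ changes $L_t(p)$ by at most $2p(a)+2\max_ip_{-i}(a_{-i})$. Under Assumption 1, this has mean at most $2(1+nm)/N$. The loss must rise by $\tau$ between calls, which gives the elementary bound of $O(nm/\tau)$ expected calls per sweep.

## III. Bounding the Number of Equilibrium Computations

### A. Two Lemmas

In the first lemma, $\xi_b$ indicates that row $b$ is above a threshold now, and $h_b$ bounds its chance of rising above the threshold soon.

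*Lemma 1:* Let $(\xi_b,h_b)$, $b=1,\dots,m$, be independent pairs with $\xi_b\in\{0,1\}$, $0\le h_b\le\beta$, and $\mathbb Eh_b\le\beta(\mathbb E\xi_b+1/m)$. Then, for every $x>0$,
$$\Pr\Big[\text{all }\xi_b=0\ \text{ and }\ \sum_bh_b>2\beta x\Big]\le e^{1-x}.$$

*Proof:* Since $e^{z/2}\le1+z$ on $[0,1]$, we have $(1-\xi_b)e^{h_b/(2\beta)}\le1-\xi_b+h_b/\beta$. The right side has mean at most $1+1/m$. The product of the left sides therefore has mean at most $e$, and Markov's inequality applies. ∎

We next reduce all possible solver outputs to finitely many tests, using the sampling idea of [6]–[8]. Put
$$\eta=\tau/8,\qquad k=\lceil2\eta^{-2}\ln(16N^2)\rceil .$$
A *test* $(i,y,v)$ consists of an agent $i$, an average $y$ of $k$ point masses on its columns, and a multiple $v$ of $\eta$ in $[-2,2]$. Write the number of tests as $e^D$. Then
$$D=O(\tau^{-2}\log^2N).$$

Suppose that visits $1,\dots,T$ are divided into possibly random intervals, called *blocks*, each containing at most $1+\eta N/8$ visits. Let $\tilde Q_t$ be auxiliary $\mathcal F_t$-measurable tables, with largest row values $\tilde M_{t,i}$.

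*Definition 2 (Safe Visit):* Visit $t$ is safe if the following hold conditionally on $\mathcal F_t$.

1. Almost surely, $\|\tilde Q_{t'}-Q_{t'}\|_\infty\le\eta$ for all $t'\ge t$.
2. For every test with $\tilde M_{t,i}(y)\le v$, the probability that $\tilde M_{t',i}(y)>v+\eta$ at some later visit $t'$ of the same block is at most $1/(8n)$.

*Lemma 2:* Under Assumption 1,
$$\mathbb EC_T\le2\,\mathbb E[\text{number of blocks}]+\mathbb E[\text{number of unsafe visits}].$$

*Proof:* Suppose that the solver returns $p$ at a safe visit $t$, and condition on $\mathcal F_t$. For each agent $i$, let $y_i$ be the empirical distribution of $k$ independent columns drawn from $p_{-i}$, independently of the future. Let $v_i$ be $\tilde M_{t,i}(y_i)$ rounded up to a multiple of $\eta$. Each of the following events fails with probability at most $1/8$.

1. At visit $t$ and the next $\lfloor\eta N/8\rfloor$ visits, every row of every agent $i$ has values in $Q$ under $y_i$ and $p_{-i}$ that differ by at most $\eta$. There are at most $N^2$ comparisons. By Hoeffding's inequality, each fails with probability at most $2e^{-k\eta^2/2}$.
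2. For every $i$, $\tilde M_{t',i}(y_i)\le v_i+\eta$ for the rest of the block. This follows from safety.
3. The entries updated in the next $\lfloor\eta N/8\rfloor$ steps have total $p$-probability at most $\eta$. This total has mean at most $\eta/8$.

Suppose that all three hold. Then $v_i\le M_{t,i}(p_{-i})+3\eta$, and for the rest of the block,
$$M_{t',i}(p_{-i})\le v_i+3\eta,\qquad Q_{t',i}(p)\ge Q_{t,i}(p)-2\eta .$$
Hence $L_{t'}(p)\le8\eta=\tau$. A call at a safe visit is thus the last call of its block with conditional probability at least $1/2$. Summing over $t$ proves the lemma. ∎

### B. Arbitrary Markov Games

*Theorem 1:* Suppose that Assumption 1 holds and the averaging rate is used. Let $\Lambda=\ln(Nd/\tau)$. For every Markov game, every solver, and every $T\ge2$,
$$\mathbb EC_T=O\big(n^2d^2\Lambda^5\tau^{-6}+\tau^{-1}\log T\big).$$

Since $n\le\log_2N$, the first term is polylogarithmic in $N$ for fixed $d$ and $\tau$. No saddle-point or convergence assumption is needed.

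The proof is in Appendix A. Its main difficulty is that the continuation values depend on earlier samples, so the rows are not independent. We sort the updates into $O(d/\tau)$ independent streams. Up to rounding, the rest of the Markov game then affects the table only through the number of items read from each stream.

The dependence on $d$ disappears if the continuation values are held fixed for a while.

*Corollary 1:* Let Assumption 1 hold, and put $\Lambda_0=\ln(N/\tau)$. Suppose that a prescribed stretch of at most $N\Lambda_0/\tau$ visits uses a copy of $V$ made at its start. Let the learning rate be any $[0,1]$-valued function of the entry's update count. For every Markov game and every solver, the expected number of calls in the stretch is $O(n\Lambda_0^5\tau^{-5})$.

In particular, a constant learning rate with one copy of $V$ per sweep gives polylogarithmically many calls per sweep in every Markov game. We do not study how copying $V$ affects convergence.

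### C. Fixed Target Distributions

*Assumption 2:* Given the sampled entry $a$, the target vector is independent of the past and has a fixed distribution depending only on $a$.

This covers noisy repeated games with $\gamma=0$ and states whose successors have fixed values. The targets of different agents may be correlated.

*Theorem 2:* Under Assumptions 1 and 2, for every constant $\alpha\in(0,1]$ and every solver,
$$\limsup_{T\to\infty}\frac NT\,\mathbb EC_T=O\big(n\tau^{-3}\log^2N\big).$$

*Proof:* Draw the entries of $\tilde Q_1$ independently, giving entry $a$ the law of $\sum_{j\ge0}\alpha(1-\alpha)^jZ_j$, where the $Z_j$ are independent targets for $a$. Include $\tilde Q_1$ in $\mathcal F_1$, and update $\tilde Q$ with the same samples as $Q$. Updating any one entry preserves this product law. Each update also multiplies the difference between the two tables at that entry by $1-\alpha$. The first condition of safety therefore holds after a time of finite mean.

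Put $x=D+1+\ln N$, $\beta=1/(16nx)$, and $\ell=\lfloor\beta\eta N/2\rfloor$. Use blocks of $\ell+1$ visits.

Fix a visit and a test $(i,y,v)$. Let $W_b$ be the value of row $b$ in $\tilde Q$, and let $\xi_b=\mathbf 1\{W_b>v\}$. Let $h_b$ be $1-\xi_b$ times the conditional probability that $W_b$ exceeds $v+\eta$ within $\ell$ updates. The pair $(\xi_b,h_b)$ is a function of the current row $b$, so these pairs are independent.

For this crossing to occur, the upward steps of $(W_b-v)_+$ must sum to more than $\eta$. An update of $(b,c)$ contributes at most $2y_c$, and contributes nothing unless $W_b>v$ afterwards. By stationarity, the latter event has probability $\mathbb E\xi_b$, even given which entry was updated. Markov's inequality gives
$$h_b\le\frac{2\ell}{N\eta}\le\beta,\qquad \mathbb Eh_b\le\frac{2\ell}{N\eta}\,\mathbb E\xi_b\le\beta\,\mathbb E\xi_b .$$
Since $2\beta x=1/(8n)$, Lemma 1 and a union bound show that the second condition of safety fails with probability at most $e^{D+1-x}=1/N$. By Lemma 2, the long-run number of calls per sweep is at most $4/(\beta\eta)+1=O(nx/\tau)$. ∎

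These proofs use only that no call is made while the loss is at most $\tau$. They therefore also cover varying thresholds $\tau_t\ge\tau$. For example, the convergence analysis of [1] asks for $\tau_t\to0$. With $\tau_t$ of order $1/\log t$, the bound of Theorem 1 remains polylogarithmic in $T$.

## IV. Lower Bounds

### A. Tightness of Theorem 2

*Theorem 3:* For every $\tau\le1/8$ and all sufficiently large $m$, there are a two-agent game satisfying Assumptions 1 and 2 and a solver depending only on the current table such that, with $\alpha=1$,
$$\liminf_{T\to\infty}\frac NT\,\mathbb EC_T\ge c\,\tau^{-3}\log^2m ,$$
where $c>0$ is an absolute constant.

The proof is in Appendix B. The solver finds a mixed strategy that singles out about $\tau^{-2}\log m$ groups of rows. Each group contains about $\tau^{-1}\log m$ rows that are one update away from being profitable.

### B. The Conditions of Theorem 1

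The following examples have two agents and deterministic rewards. They use the averaging rate and a simple solver, which returns the first pure equilibrium in row-by-row order.

*Proposition 1:* For large $m$, the limit of $\mathbb EC_T$ can be:

1. $\Omega(\log^2m)$, in a zero-sum game satisfying Assumption 1 with $d=1$;
2. $\Omega(d)$, under Assumption 1, for any $2\le d\le m^{1/4}$;
3. $\Omega((1-\varepsilon)m^2)$, with $d=1$, if the joint action is uniform with probability $\varepsilon$ and is drawn from the stored profile otherwise.

*Proof:* In parts 1 and 2, row 1 pays zero to both agents, agent 1 has no negative entries, and the last column stays zero. The solver then returns row 1 and the first column with no positive entry for agent 1. We place the visits at the times of a Poisson process of rate $N$, so that the entries are sampled independently at rate one.

*Part 1.* Every joint action ends the episode. Form $B=\lfloor\log_4m\rfloor$ consecutive batches of $\lfloor(m-1)/B\rfloor$ columns. Each column of batch $l$ has $4^{B-l}$ entries with rewards $(1,-1)$. All other rewards are zero.

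A column with $h$ such entries is first hit at an exponential time of rate $h$. Every column that is hit later than all preceding columns causes a call.

Fix a batch with rate $h$, and let $t^*=(\ln m)/(2h)$. With probability at least $1-1/m$, all columns of earlier batches are hit before $t^*$. The $j$-th column of this batch is hit last among the first $j$ with probability $1/j$. Independently, the last of these $j$ times exceeds $t^*$ with probability $1-(1-m^{-1/2})^j$, which is at least $1-1/e$ for $j\ge\sqrt m$. Summing over such $j$ gives $\Omega(\log m)$ expected calls per batch.

*Part 2.* Take $\gamma=1/2$, start every episode at $s$, and give no rewards at $s$. For $j<d$, the entries of column $j$ outside row 1 lead to a state $\rho_j$. All other entries end the episode. Put
$$K_j=\Big\lceil\frac{j(m-1)}{2d}\Big\rceil,\qquad c_j=\frac12\Big(1-\frac1{K_j}\Big)-\tau .$$
At $\rho_j$, only agent 2 has a choice, between two actions. The first ends the episode with no reward. The second pays $(1,-c_j)$ and leads to a state $\rho'_j$, whose only joint action pays $(0,1)$ and ends the episode.

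After $q\ge1$ samples, the second action has value $\frac12(1-1/q)-c_j$ for agent 2. This exceeds $\tau$ exactly when $q>K_j$. At the next visit to $\rho_j$, the value $V_1(\rho_j)$ jumps from 0 to 1 and stays there.

The jump time has mean $j/d+O(1/m)$ and variance $O(1/m)$. By Chebyshev's inequality, all jumps occur within $1/(4d)$ of their times $j/d$ with probability $1-O(d^3/m)$. Except with probability $e^{-\Omega(m/d)}$, some entry leading to $\rho_j$ is first sampled between times $(j+\frac14)/d$ and $(j+\frac12)/d$. That entry receives value $1/2$ for agent 1. With probability $1-o(1)$, columns $1,\dots,d-1$ are therefore stored and discarded in turn.

*Part 3.* Every joint action pays $(-1,-1)$ and ends the episode. While each column has an unsampled entry, the solver returns the first unsampled entry, and every greedy sample causes a call. During the first $m^2/4$ visits, these greedy samples stay in the first $\lceil m/4\rceil$ rows. Given which visits are greedy, the uniform samples cover the last $\lfloor m/2\rfloor$ entries of some column with probability at most $m4^{-\lfloor m/2\rfloor}$. The claim follows. ∎

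## V. Related Work

Three lines of research are close to our question.

The first reduces computation during learning. Equilibrium transfer is due to [1], whose theoretical analysis concerns convergence rather than the number of calls. Guan *et al.* [12] reduce the cost of Nash computations with entropy-regularized policies. Replanning whenever the sample count of an entry doubles, as in [13], gives $O(N\log T)$ computations per state. Batched self-play [14] uses very few policy updates, but does not maintain an equilibrium of the current table at every visit. For the transfer rule itself, we know of no earlier bound better than the elementary one in Section II.

The second studies changing games. Guarantees for time-varying games [15] are expressed through the variation of the payoffs or equilibria. Here the payoff variation can be of order $N$ per sweep. Balcan and Braverman [16] assume stability under small changes of all entries. Anagnostides and Sandholm [17] prove polynomial conditioning for Gaussian-perturbed zero-sum games. Our changes are large and randomly located, and we assume neither stability nor smoothness.

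The third supplies our tools. Sparse approximation by sampling is due to Althöfer [6] and Lipton *et al.* [7]. Combining it with a union bound follows the margin analysis of boosting [8]. Lemma 1 is a form of the principle behind $\varepsilon$-nets and randomized incremental construction [9], [10]. The selection of groups in Theorem 3 adapts an idea from lower bounds for voting classifiers [11]. The Poisson approximation and the tail bounds are standard [18].

## VI. Conclusion

We have counted the equilibrium computations made by equilibrium transfer.

1. With uniform exploration and the averaging rate, a state with few successors needs polylogarithmically many calls, in any Markov game and with any solver.
2. With uniform exploration, constant rates, and fixed target distributions, the worst-case rate for two agents and large $m$ is $\Theta(\tau^{-3}\log^2m)$ calls per sweep.
3. Greedy sampling, or many changing continuation values, can make the count polynomial in $m$.

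The bounds are asymptotic and improve on the elementary estimate only for large action sets. They do not give numerical predictions for the small benchmarks of [1]. We have not determined whether the dependence on $d$ is linear or quadratic, nor treated constant learning rates with freely changing continuation values. It is also open whether a well-chosen solver can remove the dependence on $m$ entirely.

## Appendix

We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables is at least $R$ with probability at most $2^{-R}$ whenever $R$ is at least six times its mean.

### A. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1:* Let $t_0=\lceil C\Lambda/\tau\rceil$ for a large absolute constant $C$, and let $T_0=Nt_0$.

*Step 1: Late visits.* Define $T_{j+1}=T_j+\lceil\tau T_j/200\rceil$. Except with probability $2Ne^{-\Omega(\tau T_j/N)}$, every entry is updated at least $T_j/(2N)$ times in the first $T_j$ visits and at most $\tau T_j/(8N)$ times in $(T_j,T_{j+1}]$.

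An average of $q$ numbers in $[-1,1]$ moves by at most $2q'/q$ when $q'$ more are included. On the above event, each entry thus moves by at most $\tau/2$ within the interval. The loss moves by at most $\tau$, so the interval contains at most one call.

The exceptional events contribute at most $\sum_{t\ge T_0}2Nt\,e^{-\Omega(\tau t/N)}=O(1)$ expected calls. Visits after $T_0$ therefore contribute $O(\tau^{-1}\log T)$. It remains to bound $\mathbb EC_{T_0}$.

*Step 2: Streams.* Fix an agent $i$. The *type* of an update consists of its successor $s'$ and the number $\gamma V_i(s')$ rounded to the nearest multiple of $\eta$. There are $U=O(d/\tau)$ possible types. The *item* of the update consists of its entry $a$ and its target, computed with this rounded number. Let $\tilde Q_{t,i}(a)$ be the average of the rounded targets received at $a$, or zero if there are none. Then $\|\tilde Q_t-Q_t\|_\infty\le\eta$ always.

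The triple $(a,r_i,s')$ has a fixed law and is independent of $\mathcal F_t$. Its type is determined by $s'$ and $\mathcal F_t$. Given $\mathcal F_t$ and the type $u$, the item therefore has a law $P_u$ that depends only on $u$.

We may thus generate the process as follows. Prepare independent streams, where stream $u$ is an i.i.d. sequence with law $P_u$. At each visit, draw $s'$, read the next item of the resulting type, and draw the other agents' rewards from their conditional law. The unread items remain independent of $\mathcal F_t$. We use this representation for one agent at a time.

Let $\nu_u$ count the items already read from stream $u$. Averages do not depend on order, so the streams and the vector $\nu$ determine $\tilde Q_{t,i}$.

Call $\nu$ *admissible* if $\sum_u\nu_u\le T_0$ and the measure $\sum_u\nu_uP_u$ gives mass at most $6t_0$ to each entry. For the actual counts, the mass at $a$ is at most $\sum_{t\le T_0}\Pr[a\mid s'_t]$, where $s'_t$ is the successor at visit $t$. This sum has i.i.d. terms in $[0,1]$ and mean $t_0$. Hence all actual count vectors are admissible, for all agents, except with probability $N2^{-6t_0}\le1/T_0$.

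*Step 3: Blocks.* Set
$$x=D+5U\ln T_0,\qquad \beta=\frac1{16nx},\qquad \lambda=6kt_0,\qquad \delta=\frac\beta{12\lambda}.$$
For large $C$, we have $e^{-\lambda}\le\beta/m$.

Start a new block when some count, of any agent, exceeds $1+\delta$ times its value at the start of the current block. There are $O(nU\delta^{-1}\ln T_0)$ blocks. Each has at most $1+\delta T_0\le1+\eta N/8$ visits. After a visit with counts $\nu$, the remaining tables of its block use at most $\lfloor\delta\nu_u\rfloor$ further items of stream $u$.

*Step 4: The risk from one row.* Fix a test $(i,y,v)$ and an admissible vector $\nu$. Among the first $\nu_u$ items of each stream $u$, let $\Pi_b$ list those located in $\{b\}\times\operatorname{supp}y$. Let $\mu_b$ be the restriction of $\sum_u\nu_uP_u$ to such items. Its total mass $\lambda_b$ is at most $\lambda$.

For a list $\Pi$ of such items, let $f_b(\Pi)$ indicate that the resulting value of row $b$ exceeds $v$. Define
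$$\xi_b=f_b(\Pi_b),\qquad h_b=\sum_{j\ge1}\frac{\delta^j}{j!}\int f_b(\Pi_b,z_1,\dots,z_j)\,d\mu_b^{\otimes j}.$$
Then $h_b\le e^{\delta\lambda}-1\le\beta$.

Suppose that a visit has counts $\nu$ and that $\xi_b=0$. For row $b$ to exceed $v$ later in the block, some nonempty set of the further items must make $f_b$ equal to one. The next $\lfloor\delta\nu_u\rfloor$ items of all streams are independent, and their laws sum to at most $\delta\sum_u\nu_uP_u$. The conditional expected number of such sets is thus at most $h_b$. Consequently, the visit can fail the safety condition for this test only if
$$\text{all }\xi_b=0\quad\text{and}\quad\sum_bh_b>\frac1{8n}=2\beta x. \tag{1}$$
For fixed $\nu$, this is an event about the streams alone.

*Step 5: The probability of (1).* Replace each prefix length $\nu_u$ by an independent Poisson variable of mean $\nu_u$, keeping the measures $\mu_b$ fixed. The collections $\Pi_b$ become independent. Each consists of $X_b$ i.i.d. items with law $\mu_b/\lambda_b$, where $X_b$ is Poisson with mean $\lambda_b$. If $\lambda_b=0$, then $h_b=0$. Otherwise, let $\phi_q$ be the mean of $f_b$ on $q$ such items. The binomial theorem gives
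$$\mathbb Eh_b=\sum_{l\ge0}\sum_{j\ge1}e^{-\lambda_b}\frac{\lambda_b^l}{l!}\frac{(\delta\lambda_b)^j}{j!}\phi_{l+j}=\mathbb E\big[\big((1+\delta)^{X_b}-1\big)\xi_b\big].$$
If $X_b\le6\lambda$, then $(1+\delta)^{X_b}-1\le e^{\beta/2}-1\le\beta$. The remaining contribution is at most
$$\mathbb E\big[2^{X_b};\,X_b>6\lambda\big]\le2^{-6\lambda}\,\mathbb E4^{X_b}\le2^{-6\lambda}e^{3\lambda}\le e^{-\lambda}\le\beta/m .$$
By Lemma 1, event (1) has probability at most $e^{1-x}$ in the Poisson model.

Conditioning every Poisson length to equal its mean restores the original law. The conditioning event has probability at least $(e\sqrt{T_0})^{-U}$. There are $e^D$ tests and at most $(T_0+1)^U$ admissible vectors, so the probability that (1) occurs for any of them is at most
$$e^D\,(T_0+1)^U\,(e\sqrt{T_0})^U\,e^{1-x}\le1/T_0 .$$

*Step 6: Counting.* Except with probability $2/T_0$, all of the first $T_0$ visits are safe. Lemma 2 gives
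$$\mathbb EC_{T_0}=O(nU\delta^{-1}\ln T_0)=O(n^2Uxkt_0\ln T_0).$$
Substituting $U=O(d/\tau)$, $x=O(d\Lambda^2/\tau^2)$, $k=O(\Lambda/\tau^2)$, $t_0=O(\Lambda/\tau)$, and $\ln T_0=O(\Lambda)$ proves the theorem. ∎

*Proof of Corollary 1:* Condition on the history at the start of the stretch. The unrounded items of an agent now form a single i.i.d. stream. Repeat Steps 3–6 with $\tilde Q=Q$, $U=1$, and $\Lambda_0$ in place of $\Lambda$. Every count is admissible, and all agents have the same count.

The function $f_b$ now depends on the initial table, the initial update counts, and the order of its items. Steps 4 and 5 remain valid because any fixed subsequence of a single stream is i.i.d., and Poisson splitting gives independent i.i.d. lists for different rows. There are $O(\delta^{-1}\Lambda_0)$ blocks, and $x=O(\Lambda_0^2/\tau^2)$. This gives $O(n\Lambda_0^5\tau^{-5})$ expected calls. ∎

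### B. Proof of Theorem 3

*Step 1: The game.* Every joint action ends the episode, and agent 2 always receives zero. Any column strategy, together with a best response of agent 1, is then a Nash equilibrium. Put
$$h=\Big\lfloor\frac1{4\tau}\Big\rfloor\ge2,\qquad u=\lfloor\sqrt m\rfloor,\qquad J=\Big\lfloor\frac{h^2\ln m}{16}\Big\rfloor .$$
Agent 1 has $u$ groups of $\lfloor2^h(\ln u)/4\rfloor$ rows, which fit when $m$ is large. It also has a *constant row*, paying $\frac12+\frac9{16h}$ in every column. Its remaining rows pay $-1$.

There are $h$ *noisy columns*, in which each group row pays a fresh fair bit. Each of the other $m-h$ columns is labeled by a vector $\sigma\in\{-1,1\}^u$ and pays $\sigma_g$ to every row of group $g$.

*Step 2: Selecting groups.* We claim that the labels can be chosen so that every set $S$ of $J$ groups has a distribution $z_S$ on the labeled columns with
$$\Big|\mathbb E_{z_S}\sigma_g-\frac2h\mathbf 1\{g\in S\}\Big|\le\frac1{8h}\quad\text{for all }g. \tag{2}$$
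Let $w_S(\sigma)=\prod_{g\in S}(1+2\sigma_g/h)\ge0$. For uniform $\sigma$,
$$\mathbb Ew_S=1,\qquad \mathbb E[w_S\sigma_g]=\frac2h\mathbf 1\{g\in S\},\qquad \mathbb Ew_S^2=(1+4/h^2)^J\le m^{1/4}.$$
Let $\zeta=1/(100h)$, and replace $w_S$ by zero wherever it exceeds $m^{1/4}/\zeta$. This changes the first two expectations by at most $\zeta$.

Draw the $m-h$ labels independently and uniformly. By Hoeffding's inequality, each empirical mean of the truncated $w_S$ or $w_S\sigma_g$ is within $\zeta$ of its expectation, except with probability $2e^{-\Omega(\zeta^4\sqrt m)}$. There are $e^{O(h^2\log^2m)}$ such means, so for large $m$ some choice of labels satisfies all these estimates. Taking $z_S$ proportional to the truncated weights gives error at most $4\zeta/(1-2\zeta)$, which proves (2).

Let $y_S$ put half of its mass uniformly on the noisy columns and half on $z_S$. Call a group row *full* if all its noisy entries equal one. Once every entry has been sampled, (2) has three consequences under $y_S$.

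1. The constant row is a best response if no row in the groups of $S$ is full.
2. A full row in a group of $S$ beats the constant row by at least $3/(8h)>\tau$.
3. The constant row beats any group row whose noisy entries are all zero by at least $1/4>\tau$.

*Step 3: The solver.* Call a group *primed* if it has no full row and has at least $(h\ln u)/8$ rows with exactly one noisy zero. The solver looks for a set $S$ of $J$ primed groups for which the constant row is a best response to $y_S$, and returns that row with $y_S$. If there is none, it returns $y_{S_0}$, for a fixed set $S_0$, with a pure best response.

Consider a fixed visit, and condition on every entry having been sampled. The noisy entries are independent fair bits. A group has no full row with probability at least $u^{-1/2}$. Given this, its number of rows with exactly one zero is binomial with mean at least $(h\ln u)/4-1$. For large $m$, each group is therefore primed with probability at least $u^{-1/2}/2$, independently. Fewer than $J$ groups are primed with probability $e^{-\Omega(\sqrt u)}$.

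*Step 4: Lifetimes.* From any table, the noisy entries of a given row become all ones within $c_hN$ expected visits, where $c_h$ depends only on $h$. The same holds for all zeros. After every entry has been sampled, any profile returned by this solver is thus discarded within $c_hN$ expected visits.

A profile built from $J$ primed groups is discarded much sooner. These groups contain at least
$$R=\lceil Jh(\ln u)/8\rceil=\Omega(\tau^{-3}\log^2m)$$
rows with exactly one noisy zero. Fix $R$ of them. While at least $R/2$ have received no further noisy update, each visit makes one full with probability at least $R/(4N)$. The first noisy update of each row makes it full with probability $1/(2h)$, independently. The probability that more than $R/2$ rows are touched before any becomes full is therefore at most $e^{-R/(4h)}$. For large $m$, the expected lifetime is at most
$$4N/R+c_hNe^{-R/(4h)}\le5N/R .$$

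Apart from an initial period of finite mean, the first $T$ visits are covered by the lifetimes of profiles computed after every entry has been sampled. Taking expectations,
$$T\le O_m(1)+\frac{5N}R\,\mathbb EC_T+T\,c_hN\,e^{-\Omega(\sqrt u)} .$$
For large $m$, this gives $\liminf_T(N/T)\,\mathbb EC_T\ge R/6$. ∎

## References

[1] Y. Hu, Y. Gao, and B. An, "Accelerating multiagent reinforcement learning by equilibrium transfer," *IEEE Trans. Cybern.*, vol. 45, no. 7, pp. 1289–1302, 2015.

[2] M. Littman, "Markov games as a framework for multi-agent reinforcement learning," in *Proc. ICML*, 1994, pp. 157–163.

[3] J. Hu and M. Wellman, "Nash Q-learning for general-sum stochastic games," *J. Mach. Learn. Res.*, vol. 4, pp. 1039–1069, 2003.

[4] A. Greenwald and K. Hall, "Correlated Q-learning," in *Proc. ICML*, 2003, pp. 242–249.

[5] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, no. 3, 2009.

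[6] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, vol. 199, pp. 339–355, 1994.

[7] R. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM EC*, 2003, pp. 36–41.

[8] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, no. 5, pp. 1651–1686, 1998.

[9] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.

[10] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[11] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson, "Margin-based generalization lower bounds for boosted classifiers," in *Proc. NeurIPS*, 2019.

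[12] Y. Guan, Q. Zhang, and P. Tsiotras, "Learning Nash equilibria in zero-sum stochastic games via entropy-regularized policy approximation," in *Proc. IJCAI*, 2021, pp. 2462–2468.

[13] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, pp. 1563–1600, 2010.

[14] D. Qiao and Y.-X. Wang, "Near-optimal reinforcement learning with self-play under adaptivity constraints," in *Proc. ICML*, 2024.

[15] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou, "No-regret learning in time-varying zero-sum games," in *Proc. ICML*, 2022.

[16] M.-F. Balcan and M. Braverman, "Nash equilibria in perturbation-stable games," *Theory Comput.*, vol. 13, 2017.

[17] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636, 2024.

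[18] M. Mitzenmacher and E. Upfal, *Probability and Computing*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2017.
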